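\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bq}{\bm{q}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\btheta}{\bm{\theta}}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks

\title{On the Stability of Super-Resolution and\\ a Joint Separation in Position and Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Super-resolution asks for the locations and complex amplitudes of $r$ point sources, given $N$ noisy trigonometric moments. For amplitudes of modulus at least one, its Fisher information matrix (FIM) is known to be stable when the sources are $\alpha/N$ apart with a fixed $\alpha>2$. That analysis does not see the phases of the amplitudes. Here, the locations are treated as real parameters, and the threshold is shown to depend on the phases. The joint separation of two sources is defined as $N$ times their distance plus $\vartheta/\pi$, where $\vartheta\in[0,\pi/2]$ is the angle between the lines spanned by their amplitudes. The FIM is stable, and a global Lipschitz estimate holds, when all joint separations are at least a fixed $\beta>2$. The value $2$ is optimal for every $\vartheta$. For independent uniform phases and arbitrary locations with a fixed $\alpha>3/2$, the smallest eigenvalue at unit noise is at least $\exp(-O(\sqrt{\log r}))$ with high probability, and the phase-averaged Cram\'er--Rao bound is uniformly bounded if $r<N/2$. For equispaced sources, the order $\sqrt{\log r}$ is exact when $3/2<\alpha<2$, and no choice of phases is stable when $\alpha<3/2$. The proofs rest on counting the sign changes of high-pass signals, and do not give explicit constants.
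\end{abstract}

\section{Introduction}

Super-resolution is the task of locating point sources, and of estimating their amplitudes, from a noisy low-pass measurement. In radar, array processing, coherent imaging and channel estimation, the amplitudes are complex while the locations are real. Ferreira Da Costa and Mitra~\cite{FM} call the problem \emph{stable} when the smallest eigenvalue of its Fisher information matrix (FIM) stays away from zero as the number $N$ of measurements grows. They conjectured that the threshold is a separation of $2/N$, and stability above this value was proved in~\cite{Hockmann}.

The matrix studied in those works is complex Hermitian, and its spectrum does not depend on the phases of the amplitudes. It charges each source four real parameters, although a source has only three. Its threshold is that of the least favorable phases, and a count of real parameters leaves room down to $3/(2N)$. This paper asks which phases can use that room when the number of sources is unbounded. The answer is an exchange rate: an angle $\vartheta\le\pi/2$ between the lines spanned by neighboring amplitudes is worth a distance $\vartheta/(\pi N)$.

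\subsection{Contributions and Organization of the Paper}

Section~\ref{sec:results} sets up the model, reviews earlier work and states the results. Proposition~\ref{prop:joint} proves local and global stability when a joint separation in position and phase is at least a fixed $\beta>2$. Proposition~\ref{prop:random} treats independent uniform phases, for every set of locations that are $\alpha/N$ apart with a fixed $\alpha>3/2$. Proposition~\ref{prop:converse} shows on equispaced sources that both thresholds are optimal, as is the order of the exponent in the random case.

The first two propositions are reduced to local estimates. Section~\ref{sec:oscillation} derives the deterministic estimate from the oscillation of high-pass signals. Section~\ref{sec:random} proves the random one by comparing two bounds on a Gram determinant. Section~\ref{sec:converse} proves Proposition~\ref{prop:converse}, and Section~\ref{sec:conclusion} lists what remains open.

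\subsection{Notation and Definitions}

Throughout, $N=2n+1\ge3$, $\T=\R/\mathbb{Z}$, and $|\tau|_\T$ is the distance from $\tau$ to the nearest integer. As in~\cite{FM}, $\bv_0(\tau)$ and $\bv_1(\tau)$ are the unit vectors with entries
\[
N^{-1/2}e^{-i2\pi k\tau}\quad\text{and}\quad -i2\pi k\,C_NN^{-1/2}e^{-i2\pi k\tau}
\]
for $|k|\le n$, where $C_N=\sqrt{3/(\pi^2(N^2-1))}$. Note that $1/2\le NC_N\le1$. For $\btau\in\T^r$, the matrix $\bV_0(\btau)$ has columns $\bv_0(\tau_\ell)$, and $\Delta(\btau)=\min_{\ell\ne\ell'}|\tau_\ell-\tau_{\ell'}|_\T$.

We write $\widehat f(\xi)=\int f(t)e^{-i2\pi\xi t}dt$, and call $f$ $\eta$-bandlimited if $\widehat f$ vanishes outside $[-\eta,\eta]$. We set $\sinc t=\sin t/t$. For nonzero $c,c'\in\bbC$, the angle between them is $\angle(c,c')\in[0,\pi]$, and the angle between the lines $\R c$ and $\R c'$ is
\[
\vartheta(c,c')=\min\{\angle(c,c'),\,\pi-\angle(c,c')\}.
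\]
The letter $C$ denotes a large constant that may change from line to line. It never depends on $N$, $r$ or the noise level.

\section{Stability and the Phases of the Sources}\label{sec:results}

\subsection{Signal Model}

We observe $\bm y=\bV_0(\btau)\bc+\bm w$, where the amplitudes $c_\ell$ are nonzero and $\bm w$ is circular complex Gaussian with covariance $\sigma^2\bm I$. The parameter $\btheta\in\R^{3r}$ lists the triples $(\Re c_\ell,\Im c_\ell,\tau_\ell/C_N)$. Unlike~\cite{FM}, we do not assume $r\le n$ unless we say so. Write $\bq\in\R^{3r}$ in blocks $q_\ell=(a_\ell,t_\ell)\in\bbC\times\R$. The FIM $\bJ(\btheta)$ is the real symmetric matrix given by
\begin{equation}\label{eq:FIM}
\bq^\top\bJ(\btheta)\bq=\frac{2}{\sigma^2}\Big\|\sum_{\ell=1}^r a_\ell\bv_0(\tau_\ell)+t_\ell c_\ell\bv_1(\tau_\ell)\Big\|_2^2 .
\end{equation}
Following~\cite{FM}, a class of signals with $|c_\ell|\ge1$ is \emph{stable} if $\sigma^2\lambda_{\min}(\bJ(\btheta))$ is bounded below on it by a positive constant independent of $N$ and $r$.

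Up to the factor $2$, the matrix of~\cite{FM} is the form~\eqref{eq:FIM} with complex $t_\ell$, which absorb the phases. Its smallest eigenvalue is therefore a lower bound for ours. The two agree for real amplitudes, because the Gram matrix of the vectors $\bv_0(\tau_\ell),\bv_1(\tau_\ell)$ is real.

\subsection{Resolution Limits and the Role of the Phases}

Let $\alpha=N\Delta(\btau)$. Beurling--Selberg functions control $\bV_0(\btau)$ for $\alpha>1$~\cite{Moitra}. A second-order variant gives stability for $\alpha\ge3.54$~\cite{FM}; see also~\cite{FDC}. Hockmann~\cite{Hockmann} obtained stability whenever $n\Delta(\btau)$ is at least a constant greater than $1$. Global estimates, which compare two distinct signals, are related to Ingham inequalities with weakened gap conditions~\cite{BKL}. Explicit ones are known for $\Delta\ge3/(n+1)$~\cite{Diederichs} and $\Delta>2/n$~\cite{HK}. These Fisher and Lipschitz bounds hold for all phases, so they cannot reach below $\alpha=2$.

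The dependence of the Cram\'er--Rao lower bound (CRLB) on the phases is classical~\cite{RB}, and best and worst phases at given locations are studied in~\cite{YB}. Recent work covers two sources under bounded noise~\cite{HLW}. Closest to our random model, Wen, Lu, Jiang and Chui~\cite{WLJC} find the orders of the Bayes risk and of the phase-averaged CRLB for a \emph{fixed} number of sources in a shrinking cluster. Their constants depend on that number. Finally, Wax and Ziskind~\cite{WZ} showed that $r<2N/3$ sources are identifiable for almost all amplitudes, which gives no bound on the conditioning. The results below are uniform in the number of sources and in their locations.

\subsection{Stability under Joint Separation}

\begin{definition}[Joint Separation]
The joint separation of $\btheta$ is
\[
\min_{\ell\ne\ell'}\Big\{N|\tau_\ell-\tau_{\ell'}|_\T+\frac{\vartheta(c_\ell,c_{\ell'})}{\pi}\Big\},
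\]
with the value $+\infty$ if $r\le1$.
\end{definition}

Suppose that $\btheta$ and $\btheta'$ both have joint separation at least $2$. The sources of each are then at least $3/(2N)$ apart. So a source of one has at most one source of the other at distance $\le1/(4N)$, and we call two such sources \emph{matched}. The discrepancy $d(\btheta,\btheta')^2$ is the sum of
\begin{equation}\label{eq:disc}
|c_\ell-c'_{\ell'}|^2+|c'_{\ell'}|^2N^2|\tau_\ell-\tau'_{\ell'}|_\T^2
\end{equation}
over the matched pairs, plus the squared moduli of all unmatched amplitudes of both signals.

\begin{proposition}[Stability under Joint Separation]\label{prop:joint}
For every $\beta>2$ there is $h(\beta)>0$ with the following property. If $\btheta$ and $\btheta'$ have joint separation at least $\beta$, with any numbers of sources, then
\begin{equation}\label{eq:global}
\|\bV_0(\btau)\bc-\bV_0(\btau')\bc'\|_2^2\ge h(\beta)\,d(\btheta,\btheta')^2 .
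\end{equation}
If moreover $|c_\ell|\ge1$ for all $\ell$, then
\begin{equation}\label{eq:local}
\lambda_{\min}(\bJ(\btheta))\ge\sigma^{-2}h(\beta).
\end{equation}
\end{proposition}

Thus, if the lines spanned by neighboring amplitudes make an angle of at least $\vartheta$, any fixed $\alpha>2-\vartheta/\pi$ is stable. For example, take $r$ even, $\tau_\ell=\ell/r$ and $c_\ell=i^\ell$. The proposition applies whenever $r\le(2/3-\varepsilon)N$ with a fixed $\varepsilon>0$, beyond the limit $N/2$ of Prony's method.

Inequality~\eqref{eq:global} also controls estimators. If $\widehat\btheta$ has joint separation at least $\beta$ and fits $\bm y$ no worse than $\btheta$ does, then $d(\btheta,\widehat\btheta)^2\le4\|\bm w\|_2^2/h(\beta)$.

\subsection{Stability under Random Phases}

With random phases some neighbors are almost aligned, so Proposition~\ref{prop:joint} does not apply directly. Nevertheless, the FIM dominates a diagonal matrix whose entries are rarely small.

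\begin{proposition}[Random Phases]\label{prop:random}
Let $\alpha>3/2$. Fix any locations with $N\Delta(\btau)\ge\alpha$ and any moduli $|c_\ell|\ge1$, and let the phases be independent and uniform. There are random variables $\gamma_\ell\ge0$ such that, for all $\bq$, all $\ell$ and all $K\ge0$,
\begin{gather}
\bq^\top\bJ(\btheta)\bq\ge\sigma^{-2}\sum_{\ell=1}^r\gamma_\ell|q_\ell|^2,\label{eq:diag}\\
\Prob(\gamma_\ell<e^{-K})\le Ce^{-\min(K,N)^2/C}.\label{eq:tail}
\end{gather}
Moreover,
\begin{enumerate}
\item[(a)] $\lambda_{\min}(\bJ(\btheta))\ge\sigma^{-2}e^{-C\sqrt{\log r}}$ with probability at least $1-C/r$;
\item[(b)] if $r\le n$, then $\E[\bJ(\btheta)^{-1}]\preceq C\sigma^2\bm I$.
\end{enumerate}
The constants depend only on $\alpha$.
\end{proposition}

\begin{proposition}[Optimality]\label{prop:converse}
Let $\tau_\ell=\ell\alpha/N$ for $1\le\ell\le r$, where $\alpha>0$ and $\alpha r\le N$, and let $1\le|c_\ell|\le\kappa$.
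\begin{enumerate}
\item[(a)] If $\arg c_\ell=\ell\vartheta$ with $\vartheta\in[0,\pi/2]$ and $\alpha+\vartheta/\pi<2$, then $\lambda_{\min}(\bJ(\btheta))\le C\sigma^{-2}e^{-r/C}$.
\item[(b)] If $\alpha<3/2$, the same bound holds for all phases.
\item[(c)] If $\alpha<2$ and the phases are independent and uniform, then $\lambda_{\min}(\bJ(\btheta))\le C\sigma^{-2}e^{-\sqrt{\log r}/C}$ with probability tending to $1$ as $r\to\infty$.
\end{enumerate}
The constants depend only on $\alpha$, $\kappa$ and, in (a), $\vartheta$.
\end{proposition}

It is observed in~\cite{FM} that stability amounts to a bounded CRLB for all unit linear forms at once, which is more demanding than a bound for each parameter. For equispaced sources with random phases and $r\le n$, the two requirements have different thresholds. When $3/2<\alpha<2$, every unit linear form chosen in advance has a bounded mean CRLB. With high probability, however, the worst form has CRLB $\sigma^2\exp(\Theta(\sqrt{\log r}))$. When $\alpha<3/2$, taking traces in Proposition~\ref{prop:converse}(b) shows that the mean CRLB of some parameter grows exponentially in $r$.

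\subsection{Proof of Propositions~\ref{prop:joint} and~\ref{prop:random}}

We first move to the real line. Given a discrete set $X\subset\R$, unit complex numbers $u_x$, and $z_x=(a_x,b_x)\in\bbC\times\R$, put
\begin{align}
\nu_z(f)&=\sum_{x\in X}a_xf(x)+b_xu_xf'(x),\label{eq:nu}\\
F_z(\xi)&=\sum_{x}(a_x-i2\pi\xi b_xu_x)e^{-i2\pi\xi x}.\label{eq:F}
\end{align}
The second sum runs over $X$ if $X$ is finite, and over one period if the data are $N$-periodic. In the periodic case, let
\[
Q_N(\nu_z)=\frac1N\sum_{|k|\le n}|F_z(k/N)|^2 .
\]
A signal $\btheta$ gives periodic data with $x_\ell=N\tau_\ell$ and $u_\ell=c_\ell/|c_\ell|$. If $b_\ell=NC_N|c_\ell|t_\ell$ and $|c_\ell|\ge1$, then
\begin{equation}\label{eq:dictionary}
\bq^\top\bJ\bq=\frac{2Q_N(\nu_z)}{\sigma^2},\qquad \frac{|q_\ell|}{2}\le|z_\ell|\le|c_\ell||q_\ell|.
\end{equation}

Let $\cF$ be the set of $\frac12$-bandlimited $f$ with $|f(t)|+|f'(t)|\le(1+|t|)^{-4}$. The low-pass content of $\nu$ near $y$ is measured by
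\[
\|\nu\|_y=\sup_{f\in\cF}|\nu(f(\cdot-y))|.
\]
A point $y\in Z$ is a \emph{peak} of $M:Z\to[0,\infty)$ if $M(y)>0$ and $M(x)\le M(y)(1+|x-y|)$ for all $x\in Z$. It suffices to work at peaks.

\begin{lemma}[Localization]\label{lem:loc}
Let $\nu$ be $N$-periodic of the form~\eqref{eq:nu}. Let $Z\subset\R$ be $N$-periodic with gaps at least $1/4$, and let $M,\rho:Z\to[0,\infty)$ be $N$-periodic. If $\|\nu\|_y\ge\rho(y)M(y)$ at every peak $y$ of $M$, then
\[
\sum_{x\in Z\cap[0,N)}M(x)^2\inf_{y\in Z}\rho(y)^2(1+|x-y|)^{1/2}\le CQ_N(\nu)
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_z$ and $g(t)=\frac1N\sum_{|k|\le n}F_z(k/N)e^{i2\pi kt/N}$, so that $\int_0^N|g|^2=Q_N(\nu)$. Poisson summation gives $\nu(f)=\int fg$ for every translate $f$ of a member of $\cF$. By Cauchy--Schwarz,
\[
\|\nu\|_y^2\le E(y):=\int|g(t)|^2(1+|t-y|)^{-4}dt .
\]
Periodicity and the gap condition give $\sum_{y\in Z\cap[0,N)}E(y)\le CQ_N(\nu)$.

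We may assume $M\not\equiv0$. Given $x\in Z$, choose $y$ maximizing $M(y)/(1+|x-y|)$. This $y$ is a peak, since $1+|x-x'|\le(1+|x-y|)(1+|x'-y|)$. Also $M(x)\le M(y)/(1+|x-y|)$. Hence the term of index $x$ in the statement is at most $\sum_{y\in Z}E(y)(1+|x-y|)^{-3/2}$. Summing over one period gives at most $C\sum_{y\in Z\cap[0,N)}E(y)$.
\end{proof}

For Proposition~\ref{prop:joint}, let $X,X'$ be the periodic sets of the two signals, and let
\[
\nu(f)=\sum_{x\in X}c_xf(x)-\sum_{x'\in X'}c'_{x'}f(x').
\]
Then $Q_N(\nu)$ is the left side of~\eqref{eq:global}. Let $Z$ consist of $X$ and the unmatched points of $X'$. Its gaps are at least $1/4$, and its points represent the matched pairs and the unmatched sources. Let $M(x)^2$ be the corresponding term of $d(\btheta,\btheta')^2$. The next lemma is proved in Section~\ref{sec:oscillation}.

\begin{lemma}[Deterministic Local Bound]\label{lem:det}
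For $2<\beta\le3$ there is $\rho_\beta>0$ such that, for any two signals of joint separation at least $\beta$, we have $\|\nu\|_y\ge\rho_\beta M(y)$ at every peak $y$.
\end{lemma}

We may assume $\beta\le3$. Lemmas~\ref{lem:loc} and~\ref{lem:det} give~\eqref{eq:global} with some constant $h_0(\beta)$. For small $\varepsilon$, the signal $\btheta'=\btheta+\varepsilon\bq$ has joint separation at least $1+\beta/2$. Dividing~\eqref{eq:global} by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $Q_N(\nu_z)\ge h_0(1+\beta/2)\sum_\ell|z_\ell|^2$. By~\eqref{eq:dictionary}, Proposition~\ref{prop:joint} holds with $h(\beta)=h_0(1+\beta/2)/2$. \qed

\medskip
For Proposition~\ref{prop:random} we may assume $\alpha\le2$, so that all gaps of $X$ are at least $\alpha$. For $y\in X$, define
\begin{equation}\label{eq:rho}
\rho(y)=\inf\big\{\|\nu_z\|_y:\ |z_y|=1,\ |z_x|\le1+|x-y|\ \forall x\big\}.
\end{equation}
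This is periodic in $y$ and continuous in the phases. The next lemma is proved in Section~\ref{sec:random}.

\begin{lemma}[Random Local Bound]\label{lem:rand}
Under the assumptions of Proposition~\ref{prop:random}, for all $y\in X$ and $K\ge0$,
\[
\Prob(\rho(y)<e^{-K})\le Ce^{-\min(K,N)^2/C}.
\]
\end{lemma}

Apply Lemma~\ref{lem:loc} with $Z=X$ and $M(x)=|z_x|$. By~\eqref{eq:dictionary}, inequality~\eqref{eq:diag} holds with $\gamma_\ell$ equal to an absolute constant times $\inf_y\rho(y)^2(1+|x_\ell-y|)^{1/2}$. If this infimum is below $e^{-K}$, then some $y$ with $|y-x_\ell|\le N/2$ satisfies
\[
\rho(y)<\exp\big(-\tfrac12K-\tfrac14\log(1+|x_\ell-y|)\big).
\]
By Lemma~\ref{lem:rand}, this has probability at most
\[
Ce^{-K^2/C}\sum_{y\in X}e^{-\log^2(1+|x_\ell-y|)/C}+CNe^{-N^2/C}.
\]
The series is bounded, which proves~\eqref{eq:tail}. Since $r\le N$, a union bound with $K$ a large multiple of $\sqrt{\log r}$ proves (a).

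For (b) we need a crude bound valid for all phases. Fix $\ell$, and set
\[
P(t)=\prod_{\ell'\ne\ell}\frac{\sin^2(\pi(t-x_{\ell'})/N)}{\sin^2(\pi(x_\ell-x_{\ell'})/N)} .
\]
The $j$th nearest source to $x_\ell$ modulo $N$ is at distance at least $j/2$. Thus $|P|\le\prod_{j<r}(N/j)^2\le e^{2N}$, and $|P'|\le\pi e^{2N}$ by Bernstein's inequality. Both $P(t)$ and $P(t)\sin(2\pi(t-x_\ell)/N)$ are trigonometric polynomials of degree at most $r\le n$. Applying one period of~\eqref{eq:nu} to them and using Cauchy--Schwarz gives
\[
\max\Big\{|a_\ell+b_\ell u_\ell P'(x_\ell)|,\frac{2\pi|b_\ell|}{N}\Big\}\le e^{2N}\sqrt{NQ_N(\nu_z)} .
\]
Hence $\sigma^2\bJ\succeq e^{-C_1N}\bm I$ for an absolute $C_1\ge1$. Averaging this with~\eqref{eq:diag} and inverting, $\bJ^{-1}$ is dominated by the diagonal matrix with entries $2\sigma^2/(\gamma_\ell+e^{-C_1N})$. Finally, by~\eqref{eq:tail},
\[
\E\frac1{\gamma_\ell+e^{-C_1N}}\le1+\int_0^{C_1N}e^K\,\Prob(\gamma_\ell<e^{-K})\,dK\le C,
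\]
because $\min(K,N)\ge K/C_1$ on this range. \qed

\section{Relationship with High-Pass Signals}\label{sec:oscillation}

\subsection{Sign Changes and Spectral Gaps}

For a real continuous $g$, let $S(T,g)$ be the supremum of the integers $m$ for which there are $0\le t_0<\dots<t_m\le T$ with $g(t_{j-1})g(t_j)<0$ for all $j$. It is lower semicontinuous under pointwise convergence of $g$. We use the following extension of the Sturm--Hurwitz theorem, which is a special case of~\cite[Theorem~1]{EN}.

\begin{theorem}[Eremenko and Novikov]\label{thm:EN}
Let $g\not\equiv0$ be real, continuous and of polynomial growth. If the distribution $\widehat g$ vanishes on $(-1/2,1/2)$, then
\[
\liminf_{T\to\infty}S(T,g)/T\ge1 .
\]
\end{theorem}

We will apply this to the projections $\Re(e^{-i\psi}H)$ of a complex function $H$ and average over $\psi\in[0,\pi)$, as in Milnor's treatment of total curvature~\cite{Milnor}. Two nonzero numbers $c,c'$ have projections of opposite signs for a fraction $\angle(c,c')/\pi$ of the directions. We therefore need to bound a sum of angles.

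\subsection{Merging Two Spike Trains}

\begin{lemma}[Total Angle]\label{lem:merge}
Let $y_1\le\dots\le y_m$ lie in an interval of length $T$ and carry nonzero marks $c_j\in\bbC$. Suppose they are colored red and blue so that any two points of the same color satisfy $|y_j-y_k|+\vartheta(c_j,c_k)/\pi\ge2$. Then
\[
\frac1\pi\sum_{j=1}^{m-1}\angle(c_j,c_{j+1})\le T+3 .
\]
\end{lemma}

\begin{proof}
Call $\angle(c_j,c_{j+1})/\pi\le1$ the cost of the step from $j$ to $j+1$. For two points of the same color at distance $L$ and angle $\pi\phi$, the hypothesis says that
\begin{equation}\label{eq:two}
\phi\le L-1\qquad\text{and}\qquad2-\phi\le L .
\end{equation}
Assume that there are at least as many red points as blue ones. Consider two successive red points, at distance $L$ and angle $\pi\phi$, with $k$ blue points between them in the list. We claim that the steps joining them cost at most $L+k-1$.

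For $k=0$, this is the first inequality in~\eqref{eq:two}. For $k=1$, the three pairwise angles of three marks sum to at most $2\pi$, so the cost is at most $2-\phi\le L$. For $k\ge2$, the $k-1$ steps between blue points cost at most $L-(k-1)$ by~\eqref{eq:two}. The other two steps cost at most $2$, and $L+3-k\le L+k-1$.

The numbers $k-1$ sum to at most $1$, since blue points do not outnumber red ones. So the steps from the first red point to the last cost at most their total length plus $1$. At each end of the list, there remain at most one step between different colors and some steps between blue points. The latter cost less than their length.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:det}}

Let $\chi(t)=\max(1-64t^2,0)^2$. It is even, log-concave and supported in $[-1/8,1/8]$, and $\chi'$ is Lipschitz. Put
\[
H(t)=\sum_{x\in X}c_x\chi(t-x)-\sum_{x'\in X'}c'_{x'}\chi(t-x'),
\]
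and $H^\psi=\Re(e^{-i\psi}H)$. Two bumps can overlap only if their sources are matched.

\emph{Size of $H$.} A matched pair contributes
\[
(c-c')\chi(t-x)+c'\big(\chi(t-x)-\chi(t-x')\big).
\]
By~\eqref{eq:disc}, this function and its derivative are bounded by $CM(x)$. Its integral is $(c-c')\int\chi$, and its first moment about $x$ is $c'(x-x')\int\chi$. So its maximal modulus is at least $M(x)/C$. The same bounds hold for an unmatched source.

\emph{Sign changes of $H$.} List in increasing order the sources of both signals in $[-1/8,T+1/8]$, with marks $c_x$ and $-c'_{x'}$. By log-concavity, the ratio of two overlapping bumps is monotone. Hence, for all but finitely many $\psi$, the successive signs of $H^\psi$ on $[0,T]$ form a subsequence of the signs of the projected marks.

Color the sources according to their signal. Two of the same color have distance plus $\vartheta/\pi$ at least $\beta$. This includes periodic copies of one source, because $N\ge3\ge\beta$. After multiplying all positions by $2/\beta$, Lemma~\ref{lem:merge} applies and gives
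\begin{equation}\label{eq:mean}
\frac1\pi\int_0^\pi S(T,H^\psi)\,d\psi\le\frac{2T}{\beta}+4 .
\end{equation}

\emph{Passing to a limit.} We conclude in the manner of Beurling's method of weak limits~\cite{Beurling}. Suppose the lemma fails. After translating and rescaling the amplitudes, we obtain pairs of signals, with possibly varying $N$, such that $0$ is a peak of $M_k$, $M_k(0)=1$ and $\|\nu_k\|_0\to0$. The size bounds give
\[
|H_k(t)|+|H_k'(t)|\le C(1+|t|),\qquad\max_{[-1,1]}|H_k|\ge1/C .
\]
By Arzel\`a--Ascoli, a subsequence converges locally uniformly to a continuous $H_\infty\not\equiv0$ of at most linear growth.

Let $f$ be a $\frac12$-bandlimited Schwartz function. Then $f*\chi$ is a multiple of a member of $\cF$, so $\int H_kf=\nu_k(f*\chi)\to0$. Dominated convergence gives $\int H_\infty f=0$. The same holds for $\overline f$, so the Fourier transform of each $H_\infty^\psi$ vanishes on $(-1/2,1/2)$. Moreover, $H_\infty^\psi\not\equiv0$ for all $\psi\in[0,\pi)$ but at most one.

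By lower semicontinuity and Fatou's lemma, $H_\infty$ satisfies~\eqref{eq:mean}. Theorem~\ref{thm:EN} and a second use of Fatou's lemma, along integer $T$, now give
\[
1\le\frac1\pi\int_0^\pi\liminf_{T\to\infty}\frac{S(T,H_\infty^\psi)}{T}\,d\psi\le\frac2\beta<1 ,
\]
a contradiction. \qed

\section{Proof of Lemma~\ref{lem:rand}}\label{sec:random}

We show that the Gram determinant of a block of $O(K)$ sources is unlikely to be much smaller than $e^{-CK}$. We then show that $\rho(y)<e^{-K}$ forces it below $e^{-K^2/C}$, because one approximate null vector generates about $K$ of them.

Translate so that $y=0$. Recall that $3/2<\alpha\le2$, and set
\[
B=\frac12+\frac3{4\alpha},\qquad\eta=\frac{1-B}2 .
\]
Then $7/8\le B<1$ and $B\alpha>3/2$. Regard $\cH=L_2([-B/2,B/2],\bbC)$ as a real Hilbert space. For a finite $Y\subset X$, the map $z\mapsto F_z\in\cH$ has three columns for each $x\in Y$:
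\[
e^{-i2\pi\xi x},\qquad ie^{-i2\pi\xi x},\qquad-i2\pi\xi u_xe^{-i2\pi\xi x}.
\]
These three are mutually orthogonal, with norms in $[1/2,2]$. Let $D(Y)$ be the volume spanned by all $3|Y|$ columns, that is, the square root of their Gram determinant.

\subsection{The Volume Is Rarely Small}

We claim that, if the phases on $Y$ are independent and uniform, then
\begin{equation}\label{eq:volume}
\E\,D(Y)^{-1/2}\le C^{|Y|}.
\end{equation}
Enumerate $Y$ as $x_1<x_2<\cdots$, and first take the phases $u_j=i^j$. (Phases in quadrature also serve as a reference point in~\cite{WLJC}.) For large odd $N'$, the signal with $N'$ moments, locations $Bx_j/N'$ and amplitudes $i^j$ has joint separation at least $B\alpha+1/2>2$. Apply~\eqref{eq:local} and~\eqref{eq:dictionary} to the vector $(a_j,Bb_j)_j$, and let $N'\to\infty$. The Riemann sums converge, and the substitution $\xi\mapsto B\xi$ gives
\[
\|F_z\|_\cH^2\ge\tfrac12B^3h(B\alpha+\tfrac12)\sum_j|z_j|^2 .
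\]
So $D(Y)\ge C^{-|Y|}$ for these phases.

Now fix all phases but $u_j$. Then $D(Y)^2$ is a positive semidefinite quadratic form in $u_j\in\R^2$. If $e^{i\phi_0}$ is a leading eigenvector, then
\[
D(Y)\big|_{u_j=e^{i\phi}}\ge|\cos(\phi-\phi_0)|\;D(Y)\big|_{u_j=i^j}.
\]
Since $|\cos|^{-1/2}$ is integrable, the average of $D(Y)^{-1/2}$ over $u_j$ is at most $C$ times its value at $u_j=i^j$. Doing this for each $j$ in turn proves~\eqref{eq:volume}.

\subsection{One Small Direction Gives Many}

Fix $\delta\in(0,1/4)$ with $2\delta\log(4e/(\delta\eta))<1/4$. Let $K$ be an integer, large in terms of $\alpha$, and set
\[
R=K/\eta,\qquad Y=X\cap[-R,R],\qquad m=\lceil\delta K\rceil .
\]
Then $|Y|\le CK$ and $m\le K/4$. Suppose $\rho(0)<e^{-K}$, and take $z$ as in~\eqref{eq:rho} with $\|\nu_z\|_0<e^{-K}$.

For $0\le k\le m$ and distinct $y_1,\dots,y_k\in Y\setminus\{0\}$, define
\[
P_k(t)=\sinc(et/R)^{2K}\prod_{j=1}^k\Big(\frac{t-y_j}{2R}\Big)^2 ,
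\]
and, for $x\in Y$,
\[
z^k_x=\big(P_k(x)a_x+P_k'(x)b_xu_x,\ P_k(x)b_x\big)\in\bbC\times\R .
\]
The vector $z^k$ vanishes at $y_1,\dots,y_k$. We need two estimates.

\emph{The image of $z^k$ is small.} The function $P_k$ is a product of at most $3K$ sinc or linear factors. Each sinc factor and its derivative are bounded by $\min(1,R/(e|t|))$. Each linear factor and its derivative are bounded by $\max(1,|t|/R)$. Hence
\[
|P_k(t)|+|P_k'(t)|\le\begin{cases}4K,&|t|\le R,\\4Ke^{-2K}(R/|t|)^4,&|t|>R.\end{cases}
\]
Also, $P_k$ has exponential type $2e\eta\le2\pi\eta$, so it is $\eta$-bandlimited. For $|\xi|\le B/2$, the function $f(t)=P_k(t)e^{-i2\pi\xi t}$ therefore belongs to $CK^5\cF$, and $|\nu_z(f)|\le CK^5e^{-K}$. The terms of $\nu_z(f)$ with $x\in Y$ sum to $F_{z^k}(\xi)$. The others total at most $CK^5e^{-2K}$. Thus
\begin{equation}\label{eq:small}
\|F_{z^k}\|_\cH\le CK^5e^{-K}.
\end{equation}

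\emph{The entry $z^k_0$ is not small.} The $j$th smallest of $|y_1|,\dots,|y_k|$ is at least $j/2$. By the choice of $\delta$,
\[
P_k(0)\ge\prod_{j=1}^m\Big(\frac j{4R}\Big)^2\ge\Big(\frac{\delta\eta}{4e}\Big)^{2m}\ge e^{-K/4}.
\]
Moreover, $|P_k'(0)|/P_k(0)\le\sum_j2/|y_j|\le K$. Solving for $z_0$ in terms of $z_0^k$ and using $|z_0|=1$ gives
\begin{equation}\label{eq:big}
|z^k_0|\ge e^{-K/4}/(1+K).
\end{equation}

We now choose the $y_j$ one at a time. Given $y_1,\dots,y_k$ with $k<m$, the triangle inequality gives
\[
\tfrac12|z_0^k|\le\|F_{z^k}\|_\cH+2\sum_{x\in Y\setminus\{0\}}|z^k_x| .
\]
By~\eqref{eq:small} and~\eqref{eq:big}, there is $y_{k+1}\in Y\setminus\{0\}$ at which one of the three real coordinates of $z^k$ has modulus at least $e^{-K/4}/(CK^2)$. This point differs from $y_1,\dots,y_k$. Select the column of that coordinate. By~\eqref{eq:small}, it lies within
\[
CK^7e^{-3K/4}\le e^{-K/2}
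\]
of the span of the other columns attached to $Y\setminus\{y_1,\dots,y_k\}$.

List the $m$ selected columns first, in order of selection. The volume is the product of the distances from each column to the span of the later ones. Hence
\[
\rho(0)<e^{-K}\quad\Longrightarrow\quad D(Y)\le2^{3|Y|}e^{-\delta K^2/2}.
\]

If $K\le\eta N/3$, then $2R<N$, so the phases on $Y$ are independent. Markov's inequality and~\eqref{eq:volume} give
\[
\Prob(\rho(0)<e^{-K})\le C^Ke^{-\delta K^2/4}.
\]
For a general $K\ge0$, apply this to $\lfloor\min(K,\eta N/3)\rfloor$. If that integer is not large, the lemma holds by increasing $C$. \qed

\section{Proof of Proposition~\ref{prop:converse}}\label{sec:converse}

Since $\sigma^2\lambda_{\min}(\bJ)\le2$, we may assume that $r$ is large. By~\eqref{eq:dictionary}, every $z\ne0$ gives
\begin{equation}\label{eq:test}
\sigma^2\lambda_{\min}(\bJ)\le2\kappa^2\sup_{|\xi|\le1/2}|F_z(\xi)|^2\Big/\sum_\ell|z_\ell|^2 .
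\end{equation}
Translating all sources, or rotating all phases together, does not change the spectrum of $\bJ$.

\emph{Part (a).} We use binomial weights, in the spirit of the lower bound in~\cite{Moitra}. Take $4p+1$ consecutive sources, normalized to $x_j=j\alpha$ and $u_j=e^{ij\vartheta}$ for $|j|\le2p$. Put $\omega=2\pi\alpha\xi-\vartheta$. By assumption, there is $\omega_0\in(0,\pi/4]$ such that $|\omega|\le2\pi-\omega_0$ whenever $|\xi|\le1/2$.

Let $A(\omega)$ be the Taylor polynomial of degree $p$ of $\arcsin$, evaluated at $\sin\omega$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. So $|A|\le\pi/2$ everywhere, and $|A(\omega)-\omega|\le\frac\pi2\sin^p\omega_0$ for $|\omega|\le\omega_0$. Define $z$ on these sources by
\begin{align*}
\sum_jb_je^{-ij\omega}&=\cos^{2p}(\omega/2),\\
\sum_ja_j\overline{u_j}e^{-ij\omega}&=\frac i\alpha\big(A(\omega)+\vartheta\big)\cos^{2p}(\omega/2),
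\end{align*}
and let it vanish elsewhere. Then
\[
F_z(\xi)=\frac i\alpha\big(A(\omega)-\omega\big)\cos^{2p}(\omega/2).
\]
For $\omega_0\le|\omega|\le2\pi-\omega_0$, the last factor is at most $\cos^{2p}(\omega_0/2)$. Thus $|F_z|\le Ce^{-p/C}$ on $[-1/2,1/2]$. The $b_j$ are nonnegative, sum to $1$ and vanish for $|j|>p$, so $\sum_j|z_j|^2\ge1/(2p+1)$. Now use~\eqref{eq:test} with $p=\lfloor(r-1)/4\rfloor$.

\emph{Part (b).} Translate so that $|x_\ell|\le\alpha r/2$. Choose $\varepsilon\in(0,1)$ with $2(\alpha+\varepsilon)(1+2\varepsilon)<3$, and set $T=(\alpha+\varepsilon)r$. The equations $F_z(k/T)=0$, for integers $k$ with $|k/T|\le1/2+\varepsilon$, are fewer than $3r$ real linear conditions. Let $z$ be a solution of norm $1$.

Put $p=\lfloor\varepsilon^2r\rfloor$ and $G(\zeta)=\sinc(e\zeta/\varepsilon)^p$. For $|\xi|\le1/2$, the function $\zeta\mapsto F_z(\zeta)G(\xi-\zeta)$ is square integrable, with exponential type at most $\pi\alpha r+e\varepsilon r\le\pi T$. The sampling theorem at $\zeta=\xi$ gives
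\[
|F_z(\xi)|\le\sum_{|k/T|>1/2+\varepsilon}|F_z(k/T)|\,|G(\xi-k/T)| .
\]
Here $|F_z(\zeta)|\le C\sqrt r(1+|\zeta|)$, and $|G(\zeta)|\le e^{-p}(\varepsilon/|\zeta|)^3$ for $|\zeta|\ge\varepsilon$. The sum is at most $Cr^{3/2}e^{-p}$, and~\eqref{eq:test} applies.

\emph{Part (c).} The mechanism is that of Lifshitz tails~\cite{Lifshitz}: a long random sequence contains a short run of nearly equal phases. Take the vector $z$ of part (a) with $\vartheta=0$. If the $4p+1$ phases of a block are all within $e^{-p}$ of $0$, then $F_z$ changes by at most $\pi e^{-p}$ on $[-1/2,1/2]$. By~\eqref{eq:test}, $\sigma^2\lambda_{\min}(\bJ)\le Ce^{-p/C}$ on this event, which has probability
\[
(e^{-p}/\pi)^{4p+1}\ge e^{-11p^2}.
\]
For $p=\lfloor\sqrt{(\log r)/22}\rfloor$, this is at least $r^{-1/2}$. There are $\lfloor r/(4p+1)\rfloor$ independent blocks. The event fails on all of them with probability at most $\exp(-r^{-1/2}\lfloor r/(4p+1)\rfloor)$, which tends to $0$. \qed

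\section{Conclusion and Future Work}\label{sec:conclusion}

When the locations are treated as real parameters, a phase difference can stand in for distance. If the lines spanned by neighboring amplitudes make an angle of at least $\vartheta$, the stability threshold for $N\Delta(\btau)$ is $2-\vartheta/\pi$. For independent uniform phases, worst-case locations and $r\le n$, the threshold is $3/2$ for the phase-averaged CRLB and remains $2$ for the smallest eigenvalue of the FIM.

The constant $h(\beta)$ comes from a compactness argument, and an explicit value would be useful in practice. The boundary cases $\beta=2$ and $\alpha=3/2$ are not treated here, and the constant in the exponent $\Theta(\sqrt{\log r})$ remains to be found.

\end{document}
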